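# Ill-conditioning and rates of convergence for systems of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier frames approximate smooth, nonperiodic functions to spectral accuracy, but their Gram matrices are severely ill-conditioned. We ask how much of this ill-conditioning can be removed by choosing other real frequencies and other normalizations. On $(-1,1)$, if $N$ such exponentials have a Gram matrix with condition number at most $\kappa$, we prove that the $L^2$ distance from $e^t$ to their span is at least
$$c\,\kappa^{-1/2}N^{-\frac2\pi\arctan\sqrt\kappa},$$
where $c>0$ is absolute. Explicit systems attain this rate for all sufficiently smooth functions when $\kappa$ is fixed. When $\kappa$ is at most a fixed power of $N$, the whole bound is attained up to constant factors in the error and in the condition number. Hence the least asymptotic condition number that permits the rate $N^{-s}$ for smooth functions is $\tan^2(\pi s/2)$ if $1/2\le s<1$, is of order $(\log N/\log\log N)^2$ if $s=1$, and is of order $N^{2s-2}$ if $s>1$.

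On bounded Lipschitz domains in any dimension we prove the weaker bound $c_\Omega\kappa^{-1/2}N^{-2}$. We also show that superalgebraic growth of the condition number is necessary and sufficient there for a superalgebraically convergent choice of real frequencies to exist.

**Keywords:** frames, Fourier extension, nonharmonic Fourier series, ill-conditioning

**AMS subject classifications:** 42C15, 42C30, 41A25, 65T40

## 1 Introduction

The Fourier basis is perfectly conditioned, but it typically approximates a smooth, nonperiodic function only at the rate $N^{-1/2}$. Restricting the Fourier basis of a larger domain gives a frame that converges faster than any power of $N$. Adcock and Huybrechs [1] showed that the condition numbers of its Gram matrices also grow faster than any power of $N$, and they developed a theory of regularized frame approximation to deal with this.

These are two choices of frequencies among many. This paper determines what can be achieved between them.

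### 1.1 Systems of exponentials

Let $\Omega\subset\mathbb R^d$ be a bounded domain. By a *system of exponentials* we mean a family
$$\Phi=\{\phi_n\}_{n=1}^N\subset L^2(\Omega),\qquad \phi_n(t)=a_ne^{i\lambda_n\cdot t},$$
with distinct real frequencies $\lambda_n\in\mathbb R^d$ and nonzero weights $a_n\in\mathbb C$. The frequencies need not be separated or bounded, and systems of different sizes need not be nested.

Write $H$ for the span of $\Phi$ and $E(f,\Phi)=\min_{v\in H}\|f-v\|$ for the error of best approximation. If $A$ and $B$ are the extreme eigenvalues of the Gram matrix $\mathbf G$, then
$$A\|\mathbf c\|^2\le\Big\|\sum_n c_n\phi_n\Big\|^2\le B\|\mathbf c\|^2,\qquad \kappa(\mathbf G)=B/A.\tag{1.1}$$

### 1.2 Motivations

The method of [1, §5] discards the eigenvalues of $\mathbf G$ below a threshold $\epsilon$, and its error bound levels off at order $\sqrt\epsilon$. A well-conditioned system with fast convergence would make this step unnecessary.

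The results of [1, §4] do not exclude such a system. Their general argument concerns nested truncations of one redundant frame and gives no rate of growth. Their quantitative estimates concern particular frames. One might therefore hope to do better by moving the frequencies, deleting some of them, or rescaling the elements.

### 1.3 Overview and main results

For $\kappa\ge1$ define
$$\beta(\kappa)=\frac2\pi\arctan\sqrt\kappa\in[\tfrac12,1).$$
Our main result, Theorem 3.5, states that every system of at most $N$ exponentials on $(-1,1)$ with $\kappa(\mathbf G)\le\kappa$ satisfies
$$E(e^t,\Phi)\ge c\,\kappa^{-1/2}N^{-\beta(\kappa)}.\tag{1.2}$$
The constant is absolute, and the same entire function serves for every system. In particular, if $\kappa(\mathbf G)\le1/\epsilon$, so that no eigenvalue lies below the relative threshold $\epsilon$, then the error is at least $c\sqrt\epsilon/N$.

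In §4 we construct systems that attain (1.2). Theorem 4.3 gives the rate $N^{-\beta(\kappa)}$ for all $f\in H^2(-1,1)$, with $\kappa(\mathbf G)\le\kappa$. Theorem 4.4 also recovers the factor $\kappa^{-1/2}$ for smoother $f$. It is uniform for $1\le\kappa\le N^p$, at the cost of a $p$-dependent factor in the condition number. Corollary 4.5 then gives the price of each algebraic rate on the interval.

| Rate $N^{-s}$ for all smooth functions | Least condition number as $N\to\infty$ |
|---|---|
| $1/2\le s<1$ | exactly $\tan^2(\pi s/2)$ |
| $s=1$ | of order $(\log N/\log\log N)^2$ |
| $s>1$ | of order $N^{2s-2}$ |

For instance, condition number $3$ permits the rate $N^{-2/3}$ and nothing faster. No bounded condition number permits the rate $N^{-1}$.

In §5 we treat bounded Lipschitz domains in $\mathbb R^d$. Theorem 5.1 gives the lower bound $c_\Omega\kappa^{-1/2}N^{-2}$. Proposition 5.2 shows that subsets of the Fourier frame achieve the same power of $\kappa$, with a different power of $N$.

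### 1.4 Relation to existing work

Exponential ill-conditioning is well understood for equispaced frequencies; see [2] for Fourier extensions and [18] for Fourier submatrices. Its consequences in finite precision are studied in [10]. Trade-offs between accuracy and conditioning are known for radial basis functions [17] and for approximation from equispaced samples [15]. Here there are no samples, and the frequencies themselves are optimized.

The closest antecedents of (1.2) concern exponential bases in Sobolev spaces. Russell [16] showed that a Riesz basis of exponentials for $L^2$ spans a subspace of codimension $m$ in $H^m$. Ivanov and Kalton [12] showed that for each such basis a codimension already appears in $H^s$ for some $s<1$. They describe the critical indices through the frequencies of that basis. The bound (1.2) depends only on the ratio of the Riesz bounds, has the optimal exponent, and covers finite systems with unbounded condition numbers. We know of no earlier bound of this form. Estimates of Riesz bounds in terms of the frequencies can be found in [3].

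Several of our tools are classical. The sector argument in §3 is in the spirit of Helson and Szegő [9]. The bounded analytic function in Lemma 3.1 comes from the theory of analytic capacity [6]. Section 4 uses generating functions as in [4, 11]. The frequencies of Example 1 go back to Levinson [14], and Hilbert's inequality was applied to such Gram matrices in [8]. Proposition 5.2 uses the maximal volume principle; see [7].

## 2 Preliminaries

Until §5 the domain is $I=(-1,1)$, the norm and inner product of functions are those of $L^2(I)$, and $f_*(t)=e^t$. We write
$$e_\mu(t)=e^{i\mu t},\qquad \langle x\rangle=(1+x^2)^{1/2},\qquad \hat g(\xi)=\int_{\mathbb R}g(t)e^{-i\xi t}\,dt.$$
For functions on the whole line,
$$\|g\|_\theta^2=\frac1{2\pi}\int_{\mathbb R}\langle\xi\rangle^{2\theta}|\hat g(\xi)|^2\,d\xi.$$
The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants, which are absolute unless stated otherwise.

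Given $\kappa\ge1$, put $\beta=\beta(\kappa)$ and
$$\gamma=1-\beta\in(0,\tfrac12],\qquad \tau=\kappa^{-1/2}=\tan\frac{\pi\gamma}2,\qquad\text{so that}\quad \frac\tau2\le\gamma\le\frac{2\tau}\pi.\tag{2.1}$$

We use two standard facts. First, translation multiplies the coefficients of an exponential sum by unimodular numbers. Hence (1.1) holds on every translate of $I$.

Second, if the points of $\Lambda\subset\mathbb R$ are at least $1/2$ apart, then
$$\Big\|\sum_{\lambda\in\Lambda}c_\lambda e^{i\pi\lambda t}\Big\|\lesssim\|\mathbf c\|,\qquad \Big\|\sum_{\lambda\in\Lambda}\frac{c_\lambda}{x+i-\lambda}\Big\|_{L^2(\mathbb R,dx)}\lesssim\|\mathbf c\|.\tag{2.2}$$
The first inequality is the Bessel bound for separated frequencies. The second follows from it by Plancherel's theorem, since $(x+i-\lambda)^{-1}=-i\pi\int_0^\infty e^{i\pi(x+i-\lambda)t}\,dt$.

## 3 A lower bound for arbitrary frequencies

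The proof has two independent parts. We first find a near-best approximation whose error has a derivative at most $O(N)$ times the best error. We then show that the error and its derivative cannot both be small unless $\kappa$ is large.

### 3.1 Simultaneous approximation

There is no Markov inequality with factor $O(N)$ for arbitrary exponential sums. The following lemma replaces it.

**Lemma 3.1.** *For every system of $N$ exponentials on $I$ there is a $v\in H$ such that*
$$\|f_*-v\|\lesssim E(f_*,\Phi),\qquad \|(f_*-v)'\|\lesssim N\,E(f_*,\Phi).$$

*Proof.* Let $W=H+\operatorname{span}\{f_*\}$, and let $\mathcal P$ be the orthogonal projection onto $W$. The operator $\mathcal D=-i\,d/dt$ is diagonalizable on $W$, with eigenvalues $\lambda_1,\dots,\lambda_N$ and $-i$.

*Step 1: frequencies that $W$ approximates badly.* Plancherel's theorem, applied to an orthonormal basis of $W$, gives
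$$\int_{\mathbb R}\|\mathcal Pe_\mu\|^2\,d\mu=2\pi(N+1).$$
Set $T=20(N+1)$. The open set $\{\mu\in(T,2T):\|\mathcal Pe_\mu\|<1\}$ has measure greater than $T/2$. It therefore contains a finite union $\Sigma$ of closed intervals with $|\Sigma|\ge T/2$. Since $\|e_\mu\|^2=2$,
$$\operatorname{dist}(e_\mu,W)\ge1,\qquad\mu\in\Sigma.\tag{3.1}$$
In particular, $\Sigma$ contains no eigenvalue of $\mathcal D$.

*Step 2: a functional calculus.* We claim that every bounded analytic function $m$ on $\mathbb C\setminus\Sigma$ satisfies
$$\|m(\mathcal D)r\|\lesssim\|m\|_\infty\|r\|,\qquad r\in W.\tag{3.2}$$
We may assume $m(\infty)=0$. Shrinking the contour in Cauchy's formula onto $\Sigma$ gives
$$m(z)=\int_\Sigma\frac{\rho(\mu)}{z-\mu}\,d\mu,\qquad|\rho|\le\|m\|_\infty/\pi.$$
Thus $m(\mathcal D)r=\int_\Sigma\rho(\mu)y_\mu\,d\mu$, where $y_\mu=(\mathcal D-\mu)^{-1}r\in W$. Solving the differential equation for $y_\mu$, we obtain
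$$y_\mu=\alpha(\mu)e_\mu+J_\mu,\qquad J_\mu(t)=i\int_{-1}^te^{i\mu(t-x)}r(x)\,dx.$$
By (3.1), $|\alpha(\mu)|\le\|J_\mu\|$ on $\Sigma$. By Plancherel's theorem in $\mu$, $\int_{\mathbb R}\|J_\mu\|^2d\mu\le4\pi\|r\|^2$. Therefore
$$\Big\|\int_\Sigma\rho\,\alpha\,e_\mu\,d\mu\Big\|^2\le2\pi\int_\Sigma|\rho\alpha|^2d\mu\lesssim\|m\|_\infty^2\|r\|^2.$$
The remaining term is
$$\int_\Sigma\rho(\mu)J_\mu(t)\,d\mu=\int_{-1}^tK(t-x)r(x)\,dx,\qquad K(t)=i\,\mathbf 1_{t>0}\int_\Sigma\rho(\mu)e^{i\mu t}d\mu.$$
The Fourier transform of $e^{-t}K(t)$ is $m(\xi-i)$. Hence this convolution has norm at most $e^2\|m\|_\infty$ on $L^2(I)$, which proves (3.2).

*Step 3: the choice of $m$.* Let
$$m(z)=e^{ih(z)}-1,\qquad h(z)=\int_\Sigma\frac{d\mu}{z-\mu}.$$
We have $|\operatorname{Im}h|\le\pi$ everywhere, and $|h(z)|\le2T/|z|$ for $|z|\ge4T$. It follows that $|m(z)|\lesssim1$ and $|zm(z)|\lesssim T$ on $\mathbb C\setminus\Sigma$. Moreover,
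$$\frac15\le\int_\Sigma\frac{\mu\,d\mu}{\mu^2+1}\le|h(-i)|\le\log2.$$
Since $|e^z-1|\ge|z|/4$ for $|z|\le1$, this gives $|m(-i)|\ge1/20$.

Let $r_0$ be the error of the best approximation to $f_*$, and put $r=m(\mathcal D)r_0/m(-i)$. The coefficient of $f_*$ in $r$ is one, so $r=f_*-v$ with $v\in H$. Applying (3.2) to $m(z)$ and to $zm(z)$ completes the proof. ∎

### 3.2 A truncated fractional integral

The exponent $\beta(\kappa)$ enters through the kernel
$$k(t)=\frac{t^{\gamma-1}(1-t)}{\Gamma(\gamma)}\,\mathbf 1_{(0,1)}(t).$$
Its Fourier transform lies strictly inside the sector $|\operatorname{Im}z|\le\tau\operatorname{Re}z$.

**Lemma 3.2.** *Uniformly for $0<\gamma\le1/2$ and $\lambda\in\mathbb R$,*
$$\operatorname{Re}\hat k(\lambda)\asymp\langle\lambda\rangle^{-\gamma},\qquad|\operatorname{Im}\hat k(\lambda)|\lesssim\gamma\langle\lambda\rangle^{-\gamma},\qquad|\hat k'(\lambda)|\lesssim\gamma\langle\lambda\rangle^{-1-\gamma},\tag{3.3}$$
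*and*
$$\tau^2(\operatorname{Re}\hat k(\lambda))^2-(\operatorname{Im}\hat k(\lambda))^2\gtrsim\tau^2\langle\lambda\rangle^{-2}.\tag{3.4}$$

*Proof.* Let $\omega(\xi)=(1-\cos\xi)/(\pi\xi^2)$, so that $\int\omega(\xi)e^{i\xi t}d\xi=(1-|t|)_+$. For $\eta>0$ the Fourier transform of $t_+^{\gamma-1}e^{-\eta t}/\Gamma(\gamma)$ is $(\eta+i\xi)^{-\gamma}$. Convolving with $\omega$ and letting $\eta\to0$ gives
$$\hat k(\lambda)=e^{-i\pi\gamma/2}b(\lambda)+e^{i\pi\gamma/2}b(-\lambda),\qquad b(\lambda)=\int_0^\infty\xi^{-\gamma}\omega(\lambda-\xi)\,d\xi.$$
Splitting this integral at $\xi=\langle\lambda\rangle/2$, and using $\int\omega=1$ and $\omega(\xi)\lesssim\langle\xi\rangle^{-2}$, shows that $b(\lambda)\lesssim\langle\lambda\rangle^{-\gamma}$. For $\lambda\ge0$, integration over $[\lambda,\lambda+1]$ and over $[0,\lambda+2\pi]$ respectively gives
$$b(\lambda)\gtrsim\langle\lambda\rangle^{-\gamma},\qquad b(-\lambda)\gtrsim\langle\lambda\rangle^{-1-\gamma}.$$
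The first two estimates in (3.3) follow. By (2.1), the left side of (3.4) equals
$$4\sin^2(\pi\gamma/2)\,b(\lambda)b(-\lambda)\gtrsim\tau^2\langle\lambda\rangle^{-1-2\gamma}\ge\tau^2\langle\lambda\rangle^{-2}.$$

Finally, $1/\Gamma(\gamma)\le2\gamma$, so $|\hat k'(\lambda)|\le2\gamma\,|\int_0^1\chi(t)e^{-i\lambda t}dt|$ with $\chi(t)=t^\gamma(1-t)$. The required bound is clear for $|\lambda|\le1$. Otherwise the interval $(0,1/|\lambda|)$ contributes at most $|\lambda|^{-1-\gamma}$ to the integral. On the rest we integrate by parts twice, using $\chi(1)=0$, $|\chi'|\lesssim t^{\gamma-1}$ and $|\chi''|\lesssim t^{\gamma-2}$. Every resulting term is $O(|\lambda|^{-1-\gamma})$. ∎

The next lemma bounds what convolution with $k$ carries across an endpoint. The factor $\gamma$ is needed for uniformity in $\kappa$.

**Lemma 3.3.** *For $w,g\in L^2(\mathbb R)$,*
$$\Big|\int_0^\infty\!\!\int_0^\infty k(x+t)\,w(-x)\,\overline{g(t)}\,dx\,dt\Big|\lesssim\gamma\,\|w\|_{-\gamma/2}\|g\|_{-\gamma/2}.$$

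*Proof.* Since $k\in L^1$, it suffices to consider Schwartz functions. By Fourier inversion the integral equals
$$\frac i{4\pi^2}\iint\Delta(\lambda,\xi)\,\hat w(\lambda)\,\overline{\hat g(\xi)}\,d\lambda\,d\xi,\qquad\Delta(\lambda,\xi)=\frac{\hat k(\lambda)-\hat k(\xi)}{\lambda-\xi}.$$
Let $a$ be the smaller and $b$ the larger of $\langle\lambda\rangle$ and $\langle\xi\rangle$. We claim that
$$|\Delta(\lambda,\xi)|\lesssim\gamma\,a^{-\gamma}b^{-1}\big(1+\log(b/a)\big).$$
If $|\lambda-\xi|\le b/2$, this follows from the bound on $\hat k'$, because $\langle\cdot\rangle\ge b/2$ between $\lambda$ and $\xi$. Otherwise, integrate $\hat k'$ between $|\xi|$ and $|\lambda|$. A change of sign costs at most $|\hat k(x)-\hat k(-x)|=2|\operatorname{Im}\hat k(x)|\lesssim\gamma a^{-\gamma}$ for $x\in\{\lambda,\xi\}$. Dividing by $|\lambda-\xi|>b/2$ proves the claim.

Since $\gamma\le1/2$, we conclude that
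$$\langle\lambda\rangle^{\gamma/2}\langle\xi\rangle^{\gamma/2}|\Delta(\lambda,\xi)|\lesssim\gamma\,a^{-1/3}b^{-2/3}.$$
The symmetric kernel $a^{-1/3}b^{-2/3}$ satisfies $\int a^{-1/3}b^{-2/3}\langle\xi\rangle^{-1/2}d\xi\lesssim\langle\lambda\rangle^{-1/2}$. By Schur's test it defines a bounded operator on $L^2(\mathbb R)$. ∎

### 3.3 The error and its derivative

Suppose that $v\approx e^t$ on $I$. Then $u=v-v'$ is an exponential sum that is small on $I$, although its coefficients are not small. Convolution with $k$ brings the exterior values of $u$ into the left half of $I$. Convolution with the reflected kernel brings them into the right half.

The two resulting functions are almost orthogonal. Their coefficient vectors, however, make an angle smaller than $\pi\gamma$. The following proof shows that these two facts conflict with (1.1).

**Proposition 3.4.** *Let $\Phi$ be a system of exponentials on $I$ with $\kappa(\mathbf G)\le\kappa$. Then every $v\in H$ satisfies*
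$$\|f_*-v\|^{1-\beta}\,\|f_*-v\|_{H^1(I)}^{\beta}\gtrsim\kappa^{-1/2}.$$

*Proof.* Multiply all weights by a common factor so that $B=1$ and $A\ge\tau^2$. Write $v=\sum c_n\phi_n$ and set
$$r=f_*-v,\qquad\delta=\|r\|>0,\qquad R=\|r\|_{H^1(I)}/\delta\ge1.$$
Define
$$u=v-v'=r'-r=\sum d_n\phi_n,\qquad d_n=(1-i\lambda_n)c_n,\qquad S^2=\sum\langle\lambda_n\rangle^{-\gamma}|d_n|^2,$$
and introduce the operators
$$\mathcal K_\pm g(t)=g(t)+R^\gamma\int_0^1k(x)\,g(t\mp x)\,dx.$$
We estimate $Z=\operatorname{Re}\langle\mathcal K_+u,\mathcal K_-u\rangle$ in two ways.

*Step 1: a lower bound.* Write $1+R^\gamma\hat k(\lambda_n)=P_n+iQ_n$ with $P_n,Q_n$ real. Then
$$\mathcal K_\pm u=\sum P_nd_n\phi_n\pm i\sum Q_nd_n\phi_n,$$
and (1.1) gives
$$Z=\Big\|\sum P_nd_n\phi_n\Big\|^2-\Big\|\sum Q_nd_n\phi_n\Big\|^2\ge\sum(\tau^2P_n^2-Q_n^2)|d_n|^2.$$
With $\hat k$ evaluated at $\lambda_n$,
$$\tau^2P_n^2-Q_n^2=\tau^2+2\tau^2R^\gamma\operatorname{Re}\hat k+R^{2\gamma}\big[\tau^2(\operatorname{Re}\hat k)^2-(\operatorname{Im}\hat k)^2\big].$$
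Since $|d_n|=\langle\lambda_n\rangle|c_n|$, Lemma 3.2 yields
$$Z\gtrsim\tau^2R^\gamma S^2+\tau^2R^{2\gamma}\|\mathbf c\|^2.\tag{3.5}$$

*Step 2: two extensions of $u|_I$.* Fix $\psi\in C_c^\infty(\mathbb R)$ equal to one on $[-2,2]$. By (1.1) on translates of $I$, the map $\mathbf d\mapsto\psi\sum d_n\phi_n$ is bounded from $\ell^2$ to $L^2(\mathbb R)$. The identity $\psi u=(\psi+\psi')v-(\psi v)'$ holds for every coefficient vector and gives
$$\|\psi u\|_{-1}^2\lesssim\sum\langle\lambda_n\rangle^{-2}|d_n|^2.$$
Interpolating between these two bounds for weighted $L^2$ spaces, we get
$$\|\psi u\|_{-\gamma/2}\lesssim S.\tag{3.6}$$

For the second extension, reflect $r|_I$ across $\pm1$ and multiply by a fixed cutoff. This gives $\tilde r\in H^1(\mathbb R)$, equal to $r$ on $I$, with $\|\tilde r\|_0\lesssim\delta$ and $\|\tilde r\|_1\lesssim\delta R$. Let $\tilde u=\tilde r'-\tilde r$. By Hölder's inequality,
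$$\|\tilde u\|_{-\theta}=\|\tilde r\|_{1-\theta}\lesssim\delta R^{1-\theta},\qquad0\le\theta\le1.$$
As $|\hat k(\xi)|\lesssim\langle\xi\rangle^{-\gamma}$, it follows that
$$\|\mathcal K_\pm\tilde u\|_{-\theta}\lesssim\|\tilde u\|_{-\theta}+R^\gamma\|\tilde u\|_{-\theta-\gamma}\lesssim\delta R^{1-\theta},\qquad\theta\in\{0,\gamma/2\}.\tag{3.7}$$
The difference $w=\psi u-\tilde u$ vanishes on $I$. By (3.6), $\|w\|_{-\gamma/2}\lesssim S+\delta R^{1-\gamma/2}$.

*Step 3: an upper bound.* On $I$ we have $\mathcal K_\pm u=\mathcal K_\pm\tilde u+\mathcal K_\pm w$. Because $w=0$ on $I$ and $k$ is supported in $[0,1]$, the function $\mathcal K_+w$ vanishes on $(0,1)$ and $\mathcal K_-w$ vanishes on $(-1,0)$. Hence
$$\langle\mathcal K_+w,\mathcal K_-w\rangle=0.$$
By (3.7), $|\langle\mathcal K_+\tilde u,\mathcal K_-\tilde u\rangle|\lesssim(\delta R)^2$. One cross term is
$$\langle\mathcal K_+w,\mathcal K_-\tilde u\rangle=R^\gamma\int_0^\infty\!\!\int_0^\infty k(x+t)\,w(-1-x)\,\overline{(\mathcal K_-\tilde u)(-1+t)}\,dx\,dt.$$
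By Lemma 3.3 and (3.7), its modulus is at most a constant times
$$\gamma R^\gamma\big(S+\delta R^{1-\gamma/2}\big)\,\delta R^{1-\gamma/2}.$$
The other cross term obeys the same bound, by reflection. Using $\gamma\le\tau\le1$, we obtain
$$Z\lesssim(\delta R)^2+(\tau R^{\gamma/2}S)(\delta R).\tag{3.8}$$

*Step 4: comparison.* By Young's inequality, the term containing $S$ in (3.8) can be absorbed by the first term of (3.5). This leaves $\tau R^\gamma\|\mathbf c\|\lesssim\delta R$, that is, $\tau\|\mathbf c\|\lesssim\delta R^\beta$. Since $\|f_*\|\le\delta+\|\mathbf c\|$ and $\tau\le1\le R$, we conclude that $\tau\lesssim\delta R^\beta$. ∎

### 3.4 The main theorem

**Theorem 3.5.** *There is an absolute constant $c>0$ such that every system $\Phi$ of at most $N$ exponentials on $(-1,1)$ with $\kappa(\mathbf G)\le\kappa$ satisfies*
$$E(e^t,\Phi)\ge c\,\kappa^{-1/2}N^{-\beta(\kappa)}.$$

*Proof.* Apply Proposition 3.4 to the function $v$ of Lemma 3.1. This gives $\kappa^{-1/2}\lesssim N^\beta E(f_*,\Phi)$. ∎

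## 4 Systems that attain the bound

### 4.1 Perturbed lattices

We start from the orthonormal Fourier basis with frequencies $\pm\pi(j-\frac12)$ and move the frequencies towards the origin.

Fix $q>0$ and $n\in\mathbb N$. Call $\sigma:[1,\infty)\to[0,q]$ a *profile* if
$$\sigma(1)\le\tfrac14,\qquad|\sigma(x)-\sigma(y)|\le\tfrac14|\log(x/y)|,\qquad\sigma(x)=0\ \text{ for }x\ge e^{4q}n.$$
In this subsection constants may depend on $q$, and on nothing else unless indicated. Define
$$\lambda_j=j-\tfrac12-\sigma(j),\qquad\Phi_\sigma=\{2^{-1/2}e^{\pm i\pi\lambda_jt}:1\le j\le n\},\qquad g(x)=\exp\Big(2\int_1^x\sigma(y)\frac{dy}y\Big).$$
The points of $\Lambda=\{\pm\lambda_j:j\ge1\}$ are at least $1/2$ apart, and $\lambda_j\ge j/4$. The function $g$ is nondecreasing. It satisfies $g(x)\le x^{2q}$ and $g(2x)\lesssim g(x)$, and $g(x)\asymp g(n)$ for $x\ge n$.

The generating function
$$F(z)=\prod_{j\ge1}\big(1-z^2/\lambda_j^2\big)$$
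equals $\cos\pi z$ times a rational function with a finite, nonzero limit at infinity.

**Lemma 4.1.** *For $x\in\mathbb R$ and $\lambda\in\Lambda$,*
$$|F(x+i)|\asymp g(\langle x\rangle),\qquad|F'(\lambda)|\asymp g(\langle\lambda\rangle).$$

*Proof.* By symmetry take $x\ge0$. Put $z=x+i$ and $\ell(y)=\log|1-z^2/y^2|$ for $y>0$. Then
$$\ell'(y)=\operatorname{Re}\Big(\frac1{y-z}+\frac1{y+z}\Big)-\frac2y,\qquad|\ell''(y)|\lesssim\langle y-x\rangle^{-2}+y^{-2}.$$
The mean value theorem gives
$$\log\Big|\frac{F(z)}{\cos\pi z}\Big|=\sum_j\big[\ell(\lambda_j)-\ell(j-\tfrac12)\big]=-\sum_j\sigma(j)\ell'(j)+O(1).$$
For $j>2\langle x\rangle$ we have $|\ell'(j)|\lesssim\langle x\rangle^2/j^3$, so these terms contribute $O(1)$. Summing over $j\le2\langle x\rangle$, we have
$$\sum\frac{2\sigma(j)}j=\log g(\langle x\rangle)+O(1),\qquad\sum\frac{\sigma(j)}{|j+z|}=O(1).$$
It remains to bound $\sum\sigma(j)(j-x)/\langle j-x\rangle^2$ over the same range. Replacing $\sigma(j)$ by $\sigma(\langle x\rangle)$ changes this sum by at most
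$$\sum_{j\le2\langle x\rangle}\frac{|\log(j/\langle x\rangle)|}{\langle j-x\rangle}=O(1),$$
as one sees by splitting at $j=\langle x\rangle/2$. The sum of $(j-x)/\langle j-x\rangle^2$ differs by $O(1)$ from the corresponding integral over $[0,2\langle x\rangle]$, and that integral is bounded. Since $|\cos\pi z|\asymp1$, the first estimate follows.

The second follows from the first and the separation of $\Lambda$, because
$$\frac{|F(\lambda+i)|^2}{|F'(\lambda)|^2}=\prod_{\mu\in\Lambda\setminus\{\lambda\}}\Big(1+\frac1{(\lambda-\mu)^2}\Big)\asymp1.\qquad∎$$

Both the error and the condition number can now be bounded in terms of $g$.

**Proposition 4.2.** *Let $\sigma$ be a profile.*

*(i) For every integer $m>2q+1$ and every $f\in H^m(I)$,*
$$E(f,\Phi_\sigma)\le\frac{C_{q,m}}{\sqrt n\,g(n)}\,\|f\|_{H^m(I)}.$$

*(ii) Let $J=\lfloor\log_2n\rfloor$, and let $\mathbf M$ be the lower triangular matrix with entries*
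$$M_{jl}=2^{-|j-l|/2}\,\frac{g(2^j)}{g(2^l)},\qquad0\le l\le j\le J.\tag{4.1}$$
*Then $\kappa(\mathbf G)\lesssim\|\mathbf M\|^2$.*

*Proof.* Let $L_\lambda(z)=F(z)/(F'(\lambda)(z-\lambda))$.

(i) Fix $z=x+i$ and $|t|<1$. Integrate $e^{i\pi\zeta t}/(F(\zeta)(\zeta-z))$ over circles about the origin of large integer radius. On these circles $|F(\zeta)|e^{-\pi|\operatorname{Im}\zeta|}$ is bounded below, so the integrals tend to zero. The residue theorem gives
$$e^{i\pi zt}=\sum_{\lambda\in\Lambda}L_\lambda(z)e^{i\pi\lambda t}.$$
The coefficients are square summable, so by (2.2) the series also converges in $L^2(I)$.

If $|x|\le n/8$ and $j>n$, then $|z\mp\lambda_j|\ge j/8$. Lemma 4.1 then gives $|L_{\pm\lambda_j}(z)|\lesssim g(\langle x\rangle)/(j\,g(n))$. Discarding these terms and using (2.2), we obtain
$$E(e^{i\pi(x+i)t},\Phi_\sigma)\lesssim\frac{\langle x\rangle^{2q+1/2}}{\sqrt n\,g(n)}.\tag{4.2}$$
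This also holds for $|x|>n/8$, where the right side is bounded below.

Finally, extend $e^{\pi t}f$ to a function in $H^m(\mathbb R)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$f(t)=\int_{\mathbb R}a(x)e^{i\pi(x+i)t}dx,\qquad\int_{\mathbb R}|a(x)|\langle x\rangle^{2q+1/2}dx\le C_{q,m}\|f\|_{H^m(I)}.$$
Integrating (4.2) against $|a|$ proves (i).

(ii) By (2.2), $B\lesssim1$. To bound $A$, let $v=\sum c_\lambda e^{i\pi\lambda t}$ be a finite sum over $\Lambda$ and put $L=\sum\overline{c_\lambda}L_\lambda$. By the Paley–Wiener theorem,
$$L(z)=\int_I\varphi(t)e^{i\pi zt}dt,\qquad\|\varphi\|\asymp\|L(\cdot+i)\|_{L^2(\mathbb R)}.$$
Consequently
$$\|\mathbf c\|^2=\sum c_\lambda L(\lambda)=\int_Iv\varphi\lesssim\|v\|\,\|L(\cdot+i)\|_{L^2(\mathbb R)}.$$
It therefore suffices to show that $\|L(\cdot+i)\|_{L^2(\mathbb R)}\lesssim\|\mathbf M\|\|\mathbf c\|$.

Let $D_j=\{x:2^j\le\langle x\rangle<2^{j+1}\}$. The kernel $(x+i-\lambda)^{-1}$ maps $\ell^2(\Lambda\cap D_l)$ to $L^2(D_j)$ with norm $O(2^{-|j-l|/2})$. For $|j-l|\le1$ this is (2.2), and otherwise it follows from the Hilbert–Schmidt norm. Hence Lemma 4.1 gives
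$$\|L(\cdot+i)\|_{L^2(D_j)}\lesssim\sum_{l\ge0}M_{jl}\,\|\mathbf c|_{D_l}\|,$$
where (4.1) now defines $M_{jl}$ for all $j,l\ge0$.

Entries with $j<l$ or $l>J$ are $O(2^{-|j-l|/2})$. Entries with $l\le J<j$ are $O(2^{-(j-J)/2}M_{Jl})$. Since $\|\mathbf M\|\ge1$, the infinite matrix has norm $O(\|\mathbf M\|)$. ∎

### 4.2 Examples

Throughout this subsection $N\ge2$ and $n=\lfloor N/2\rfloor$.

**Example 1. A constant shift.** Moving all frequencies inwards by the same amount gives the optimal rate for each fixed $\kappa$.

**Theorem 4.3.** *Let $\kappa\ge1$, and let $\Phi$ consist of the functions $2^{-1/2}e^{\pm i\pi\lambda_jt}$ with*
$$\lambda_j=j-\tfrac14-\tfrac12\beta(\kappa),\qquad1\le j\le n.$$
*Then $\kappa(\mathbf G)\le\kappa$, and $E(f,\Phi)\le CN^{-\beta(\kappa)}\|f\|_{H^2(I)}$ for all $f\in H^2(I)$, where $C$ is absolute.*

*Proof.* Let $\sigma_0=\beta/2-1/4\in[0,1/4)$. Take $q=1/4$ and the profile
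$$\sigma(x)=\big(\sigma_0-\tfrac14\log_+(x/n)\big)_+.$$
Then $\Phi=\Phi_\sigma$ and $\sqrt n\,g(n)=n^\beta$, so the error bound is Proposition 4.2(i).

The positive frequencies give an orthonormal system, and so do the negative ones. Thus
$$\mathbf G=\begin{pmatrix}\mathbf I&\mathbf C\\\mathbf C^T&\mathbf I\end{pmatrix},\qquad|C_{jl}|=\frac{|\sin\pi(\lambda_j+\lambda_l)|}{\pi(\lambda_j+\lambda_l)}\le\frac{\sin2\pi\sigma_0}{\pi(j+l-3/2)}.$$
The matrix with entries $1/(\pi(j+l-3/2))$ has norm at most one. Indeed, up to signs of rows and columns it is the matrix $\mathbf C$ for $\sigma_0=1/4$, which consists of inner products between two orthonormal systems. Therefore
$$\|\mathbf C\|\le\sin2\pi\sigma_0=-\cos\pi\beta=\frac{\kappa-1}{\kappa+1},\qquad\kappa(\mathbf G)\le\frac{1+\|\mathbf C\|}{1-\|\mathbf C\|}\le\kappa.\qquad∎$$

**Example 2. Larger shifts at both ends.** Example 1 misses the factor $\kappa^{-1/2}$ in (1.2). We recover it by increasing the shift among the lowest and the highest frequencies. Each end contributes a factor $\kappa^{-1/4}$.

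**Theorem 4.4.** *For each $p\in\mathbb N$ there is a constant $C_p$ with the following property. Whenever $1\le\kappa\le N^p$, there is a system $\Phi$ of at most $N$ exponentials on $I$ such that $\kappa(\mathbf G)\le C_p\kappa$ and*
$$E(f,\Phi)\le C_p\,\kappa^{-1/2}N^{-\beta(\kappa)}\,\|f\|_{H^{2p+2}(I)},\qquad f\in H^{2p+2}(I).$$

*Proof.* Constants in this proof depend only on $p$. Let $Y=\min\{\kappa^{1/(4p)},n\}$ and $Q=Y^p$. Since $\kappa\le N^p$, we have $Q\asymp\kappa^{1/4}$. Put $q=p+1/4$ and
$$2\bar\sigma=(\tfrac12-\gamma)\mathbf 1_{[1,n]}+p\,\mathbf 1_{[1,Y]}+p\,\mathbf 1_{[n/Y,n]},\qquad\sigma(x)=\frac1{4q}\int_0^{4q}\bar\sigma(xe^{-y})\,dy.$$
Since $0\le\bar\sigma\le q$, the function $\sigma$ is a profile. The averaging changes $\log g$ by a bounded amount, so
$$g(x)\asymp x^{1/2-\gamma}\,\min\{x,Y\}^p\,\max\{1,xY/n\}^p,\qquad1\le x\le n.$$
In particular $\sqrt n\,g(n)\asymp n^\beta Q^2\asymp N^\beta\kappa^{1/2}$. The error bound follows from Proposition 4.2(i).

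The same formula for $g$ gives
$$M_{jl}\lesssim2^{-\gamma(j-l)}\,(1+Q2^{-l})\,(1+Q2^{j-J}),\qquad0\le l\le j\le J.$$
Expand the product into four matrices. The one without $Q$ is a section of a convolution and has norm $O(1/\gamma)$. The two that are linear in $Q$ have Hilbert–Schmidt norm $O(Q/\sqrt\gamma)$. The last has Hilbert–Schmidt norm $O(Q^2)$. By (2.1) each of these bounds is $O(\sqrt\kappa)$, and Proposition 4.2(ii) gives $\kappa(\mathbf G)\lesssim\kappa$. ∎

### 4.3 The price of an algebraic rate

**Corollary 4.5.** *Let $s\ge1/2$. For each $N$ let $\Phi_N$ be a system of at most $N$ exponentials on $I$, with Gram matrix $\mathbf G_N$. Suppose that $E(e^t,\Phi_N)=O(N^{-s})$. Then there is a $c>0$ such that:*

1. *if $s<1$, then $\liminf_{N\to\infty}\kappa(\mathbf G_N)\ge\tan^2(\pi s/2)$;*
2. *if $s=1$, then $\kappa(\mathbf G_N)\ge c(\log N/\log\log N)^2$ for large $N$;*
3. *if $s>1$, then $\kappa(\mathbf G_N)\ge cN^{2s-2}$ for large $N$.*

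*Conversely, there are systems with $E(f,\Phi_N)=O(N^{-s})$ for every $f\in C^\infty[-1,1]$ whose condition numbers are, respectively, at most $\tan^2(\pi s/2)$, $O((\log N/\log\log N)^2)$ and $O(N^{2s-2})$.*

*Proof.* Write $\kappa_N=\kappa(\mathbf G_N)$.

If the first assertion failed, then $\kappa_N\le\kappa$ along a subsequence for some $\kappa$ with $\beta(\kappa)<s$. This contradicts Theorem 3.5.

For $s=1$, Theorem 3.5 and (2.1) give $N^{1/(2\sqrt{\kappa_N})}\le C\sqrt{\kappa_N}$. Hence $2\sqrt{\kappa_N}\log(C\sqrt{\kappa_N})\ge\log N$, which implies the second assertion. The third follows from Theorem 3.5 and $\beta<1$.

For the converse when $s<1$, use Theorem 4.3 with $\kappa=\tan^2(\pi s/2)$. When $s=1$, use Theorem 4.4 with $\sqrt\kappa=\log N/\log\log N$; by (2.1), $N^\gamma\le(\log N)^{2/\pi}=O(\sqrt\kappa)$. When $s>1$, use Theorem 4.4 with $\kappa=N^{2s-2}$, for which $N^\gamma$ is bounded. ∎

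## 5 Lipschitz domains

We now turn to the geometries for which Fourier frames are proposed in [1]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. In this section norms are taken in $L^2(\Omega)$ and constants may depend on $\Omega$.

We use an inequality of Kós [13], also recorded in [5, §1]. If $h(x)=\sum_{j=1}^nb_je^{z_jx}$ with $b_j,z_j\in\mathbb C$ and $\operatorname{Re}z_j\ge0$, then
$$|h(0)|\le2n\,\|h\|_{L^2(0,1)}.\tag{5.1}$$

**Theorem 5.1.** *Every system $\Phi$ of at most $N$ exponentials on $\Omega$ with $\kappa(\mathbf G)\le\kappa$ satisfies*
$$E(e^{t_1},\Phi)\ge c_\Omega\,\kappa^{-1/2}N^{-2}.$$

*Proof.* Let $v=\sum c_n\phi_n$ and $r=e^{t_1}-v$. Cover $\partial\Omega$ by finitely many Lipschitz charts. There is an $\ell>0$ such that, in the rotated coordinates of each chart, $\Omega$ contains the layer of vertical thickness $\ell$ below the boundary graph.

Let $h(x)$ be the restriction of $r$ to a vertical line in a chart, with $x=0$ on the graph. Then $h$ is an exponential sum with at most $N+1$ terms, whose exponents have real parts in $[-1,1]$. For $0\le x\le\ell$, apply (5.1) to $y\mapsto e^{(x+\ell)y}h(x-(x+\ell)y)$. This gives
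$$|h(x)|^2\lesssim N^2\int_{-\ell}^x|h|^2.$$
By Grönwall's inequality,
$$\int_{-\ell}^{\ell N^{-2}}|h|^2\lesssim\int_{-\ell}^0|h|^2.$$
The exterior layers of thickness $\ell N^{-2}$, together with $\Omega$, cover all points within distance $\eta=cN^{-2}$ of $\Omega$, for some $c=c(\Omega)\in(0,1]$. Integrating over the lines and summing over the charts, we get $\|r(\cdot+\eta\mathbf e_1)\|\lesssim\|r\|$.

Now
$$r(\cdot+\eta\mathbf e_1)-e^\eta r=\sum_n\big(e^\eta-e^{i\eta\lambda_n\cdot\mathbf e_1}\big)c_n\phi_n,$$
and each factor in parentheses has modulus at least $e^\eta-1\ge\eta$. By (1.1), $\eta\sqrt A\,\|\mathbf c\|\lesssim\|r\|$. Therefore
$$\|e^{t_1}\|\le\|r\|+\sqrt B\,\|\mathbf c\|\lesssim\sqrt\kappa\,N^2\|r\|.\qquad∎$$

For the converse we may rescale so that $\overline\Omega\subset(-1,1)^d$. Let $\phi_1,\dots,\phi_N$ be distinct elements of the Fourier frame $\{2^{-d/2}e^{i\pi\mathbf n\cdot t}\}_{\mathbf n\in\mathbb Z^d}$, and write $\mathcal T_N\mathbf z=\sum z_n\phi_n$.

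**Proposition 5.2.** *For every $\kappa\ge1$ there is a nonempty subset $\Psi\subseteq\{\phi_1,\dots,\phi_N\}$ whose Gram matrix has condition number at most $\kappa$ and such that, for all $f\in L^2(\Omega)$,*
$$E(f,\Psi)\le\inf_{\mathbf z\in\mathbb C^N}\big\{\|f-\mathcal T_N\mathbf z\|+N\kappa^{-1/2}\|\mathbf z\|\big\}.$$

*Proof.* Let $\eta^2=N/\kappa$. Choose $\Psi$ to maximize $\eta^{-2|\Psi|}\det\mathbf G_\Psi$, where the empty determinant is one. Adding an element multiplies a Gram determinant by the squared distance from that element to the previous span.

By maximality, each element outside $\Psi$ is within $\eta$ of $\operatorname{span}\Psi$. Hence $E(\mathcal T_N\mathbf z,\Psi)\le\eta\sqrt N\|\mathbf z\|$, which gives the error bound.

Also by maximality, each element of $\Psi$ is at distance at least $\eta$ from the span of the others. Thus the diagonal entries of $\mathbf G_\Psi^{-1}$ are at most $\eta^{-2}$, and $\|\mathbf G_\Psi^{-1}\|\le N\eta^{-2}=\kappa$. Orthonormality on the cube gives $\|\mathbf G_\Psi\|\le1$. If the maximizer is empty, replace it by any single element. ∎

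**Corollary 5.3.** *Let $\kappa_N\ge1$ be given. The following are equivalent.*

1. *There are systems of at most $N$ exponentials on $\Omega$, with condition numbers at most $\kappa_N$, whose errors decay faster than every power of $N$ for each $f\in C^\infty(\mathbb R^d)$.*
2. *$\log\kappa_N/\log N\to\infty$.*

*Proof.* The first statement implies the second by Theorem 5.1.

For the converse, apply Proposition 5.2 to the largest centred cube of frequencies with at most $N$ elements. Multiply $f$ by a smooth cutoff that equals one on $\Omega$ and is supported in $(-1,1)^d$, and let $\mathbf z$ consist of the corresponding Fourier coefficients of the product. Then $\|\mathbf z\|$ is bounded and $\|f-\mathcal T_N\mathbf z\|$ decays faster than every power of $N$. ∎

## 6 Conclusions and further research

The superalgebraic ill-conditioning found in [1] for the Fourier frame is shared by every spectrally convergent choice of real frequencies and weights on a bounded Lipschitz domain. On an interval, Corollary 4.5 gives the condition number required for each algebraic rate $s\ge1/2$. These results concern the Gram matrix. They are consistent with the good conditioning of the regularized maps in [1], and they show that a change of frequencies cannot remove the need to handle ill-conditioned matrices.

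Two gaps remain. First, when $\kappa$ tends to infinity more slowly than $\log^2N$, multiplying $\kappa$ by a constant changes the order of $N^{-\beta(\kappa)}$. In that range we have shown (1.2) to be sharp only up to such a constant in $\kappa$. Second, the powers of $N$ in Theorem 5.1 and Proposition 5.2 differ. We do not know the correct power when $d\ge2$, or whether it depends on the shape of the boundary.

## References

1. B. Adcock and D. Huybrechs. Frames and numerical approximation. *SIAM Rev.* 61 (2019). arXiv:1612.04464.
2. B. Adcock, D. Huybrechs and J. Martín-Vaquero. On the numerical stability of Fourier extensions. *Found. Comput. Math.* 14 (2014).
3. T. Alemany and S. Nitzan. On the lower Riesz basis bound of exponential systems over an interval. arXiv:2501.11598.
4. S. A. Avdonin and S. A. Ivanov. The Levin–Golovin theorem for Sobolev spaces. *Math. Notes* 68 (2000).
5. T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315.
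6. J. Garnett. *Analytic Capacity and Measure*. Lecture Notes in Math. 297, Springer, 1972.
7. M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17 (1996).
8. X. He and H. Volkmer. Riesz bases of solutions of Sturm–Liouville equations. *J. Fourier Anal. Appl.* 7 (2001).
9. H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51 (1960).
10. A. Herremans and D. Huybrechs. Function approximation in numerically rank-deficient bases. arXiv:2501.07470.
11. S. V. Hruščëv, N. K. Nikol'skii and B. S. Pavlov. Unconditional bases of exponentials and of reproducing kernels. In Lecture Notes in Math. 864, Springer, 1981.
12. S. Ivanov and N. Kalton. Interpolation of subspaces and applications to exponential bases. *Algebra i Analiz* 13 (2001). arXiv:math/0104130.
13. G. Kós. Two Turán type inequalities. *Acta Math. Hungar.* 119 (2008).
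14. N. Levinson. *Gap and Density Theorems*. American Mathematical Society, 1940.
15. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53 (2011).
16. D. L. Russell. On exponential bases for the Sobolev spaces over an interval. *J. Math. Anal. Appl.* 87 (1982).
17. R. Schaback. Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.* 3 (1995).
18. R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.
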